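# Optimal cut sharing, and its limits, in multistage stochastic linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multistage stochastic linear programs with $n$ linking variables whose data depend smoothly on a $d$-dimensional Markov state. The dynamics are smooth and nonexpansive, the noise has finite support, dual prices are bounded, and $n$ and $d$ are fixed. We count the subproblem solves needed to find the recourse functions within $\varepsilon$, up to factors polynomial in the horizon and the number of outcomes per stage. Keeping separate cuts on a grid of states takes about $\varepsilon^{-(n/2+d)}$ solves. When right-hand sides and costs are both dependent, even nonlinearly, we share cuts so that the exponent falls to $(n+d)/2$, which is optimal. In contrast, the exponent $n/2+d$ cannot be improved when the structural matrices are dependent, or when the transition matrices are dependent and $n\ge 2d+8$. For such $n$, the same holds for dependent costs under any positive amount of mean–deviation risk aversion.

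*Keywords:* Stochastic programming; Decomposition algorithms; Interstage dependency; Oracle complexity

## 1. Introduction

Planning models for energy and finance are driven by inflows, prices and returns that persist over time. Decomposition algorithms such as that of Pereira and Pinto [21] cope with their enormous scenario trees by letting a cut computed for one scenario serve many others. Infanger and Morton [12] showed how to do this when the right-hand sides (RHS) follow a linear lag model. They also identified three obstacles. Their formulas fail for general nonlinear lag models. Dependency of the costs or of the structural matrices $A_t$ disturbs dual feasibility. Dependency of the transition matrices $B_t$ could be accommodated through the third stage only.

Later work has enlarged the list of usable models; see Füllner and Rebennack [9] for a review. Guigues [11] treats certain nonlinear RHS processes that preserve convexity. Downward et al. [5] use saddle cuts for autoregressive costs. Their cuts are related to the barycentric bounds of Frauendorfer [7], which Kuhn [14] extends to nonlinear dependency by means of correction terms. Füllner and Rebennack [8] treat log-linear RHS models. For general dependency, the usual remedy is to discretize the process and keep separate cuts for each discrete state; see Löhndorf and Shapiro [18] and Wozabal [22].

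Lan [15], Zhang and Sun [23] and Leclère [16] give iteration bounds that are polynomial in the horizon. With $n$ linking variables and a $d$-dimensional exogenous state, treated as a further Lipschitz state, the bound of [23] is of order $\varepsilon^{-(n+d)}$. These bounds do not distinguish among the data that may be dependent, and so do not say which of the three obstacles are real.

We address that question by finding the least exponent $\kappa$ for which about $\varepsilon^{-\kappa}$ subproblem solves suffice. Under the smoothness and boundedness assumptions of Section 2, the answers are as follows.

| Dependent data | Optimal exponent |
|---|---|
| RHS, costs, or both, possibly nonlinear | $(n+d)/2$ |
| The above, and $B_t$ for $t\le3$ | $(n+d)/2$ |
| $B_t$ at all stages, with $n\ge 2d+8$ | $n/2+d$ |
| $A_t$ | $n/2+d$ |
| Costs under mean–deviation risk aversion, with $n\ge2d+8$ | $n/2+d$ |

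The exponent $n/2+d$ is attained with no sharing between grid states. Thus nonlinear dependency of inflows and prices together has the same exponent as linear RHS dependency, while dependent transition matrices can remove the entire gain. The third-stage limit in [12] is also real: when $n/d$ is large, four stages already bring the exponent close to $n/2+d$.

Section 2 states the model and the main theorem. Section 3 gives a rule for choosing trial points, and Section 4 develops the sharing method. Section 5 reduces lower bounds to the construction of certain auxiliary programs. Section 6 constructs them for dependent transition matrices, and Section 7 is a summary.

## 2. Problem statement

Fix $n,d\ge1$. Constants may depend on $n$ and $d$ unless called absolute. We write $|\cdot|$ for the Euclidean or operator norm, and $\mathbb B(R)$ for the ball of radius $R$ about the origin.

Let $\sigma_1,\dots,\sigma_T$ be independent, each with at most $K$ outcomes, with $\sigma_1$ deterministic. The exogenous state $s_t\in\mathbb R^d$ evolves by $s_t=f_t^{\sigma_t}(s_{t-1})$. The stage $t$ decision $y$ lies in a nonempty polytope $Y_t$ of arbitrary dimension, and passes on the linking variables $H_ty\in\mathbb R^n$. The recourse functions are $Q_{T+1}=0$ and

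$$
Q_t(x,s)=\sum_\sigma p_t^\sigma\min_{y\in Y_t}\Big\{c(s)y+\|b(s)+B(s)x-A(s)y\|_1+Q_{t+1}(H_ty,f(s))\Big\}. \tag{1}
$$

Here $c,b,B,A,f$ carry suppressed indices $t$ and $\sigma$. We call this program SLP-$T$. Its optimal value is $Q_1(0,0)$.

Adding slack columns turns (1) into an ordinary stochastic linear program with complete recourse. Conversely, equations $Ay=b+Bx$ with bounded dual prices take this form after exact penalization and scaling. We assume:

**(A1)** $|H_ty|\le1$ on $Y_t$, $|f(0)|\le 1$, and both $f$ and its Jacobian $Df$ are 1-Lipschitz.

**(A2)** For $y\in Y_t$, $\|\pi\|_\infty\le1$ and $|x|\le1$, the functions $c(s)y$, $\pi b(s)$, $\pi B(s)x$, $\pi A(s)y$ and their gradients are 1-Lipschitz in $s$. Also $|\pi B(0)|\le1$.

Nonexpansiveness of $f$ is a real restriction. The particular constants in (A2) and in the bound on $H_t$ are normalizations. All states that can enter stage $t$ lie in $Z_t=\{(x,s):|x|\le1,\ |s|\le t\}$.

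In a *subproblem solve*, an algorithm chooses $t,\sigma,x,s$ and a maximum of finitely many affine functions to replace $Q_{t+1}(\cdot,f(s))$ in (1). It receives the optimal value, an optimal $y$, the function $c(\cdot)y$, and optimal multipliers for the rows and the cuts. It must work whichever optimal solutions are returned. It may know all data other than the costs in advance. Other computation is not counted.

An algorithm has *accuracy $\varepsilon$* if it approximates, within $\varepsilon$, the optimal value and the scenario dependent functions $Q_3,\dots,Q_T$, the latter uniformly on $Z_3,\dots,Z_T$.

For nonempty $\mathcal D\subseteq\{b,c,B,A\}$, consider the instances in which only the data in $\mathcal D$ depend on $s$. Their *exponent* $\kappa(\mathcal D)$ is the infimum of those $\kappa$ for which some deterministic algorithm attains every accuracy $\varepsilon\in(0,1]$ with at most $C(KT)^C\varepsilon^{-\kappa}$ solves, for some constant $C$. Exponents of other classes are defined likewise.

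**Theorem 1.** *Assume (A1) and (A2).*

*(i) If $\mathcal D\subseteq\{b,c\}$, then $\kappa(\mathcal D)=(n+d)/2$.*

*(ii) If $A\in\mathcal D$, or if $B\in\mathcal D$ and $n\ge2d+8$, then $\kappa(\mathcal D)=n/2+d$.*

*The lower bounds use only affine data and dynamics. They also hold for randomized algorithms that approximate the recourse functions, for the number of bits in any approximation of these functions, and for deterministic algorithms that approximate only the optimal value.*

## 3. Choosing trial points

The following lemma supplies the factor $1/2$ in the exponents. It assumes no convexity or monotonicity. Its proof combines the parametrization by "point plus slope" of Minty [19] and Dudley [6] with a cutting plane certificate in the style of Nemirovski et al. [20].

**Lemma 2.** *Let $k$ be fixed, $M,R\ge1$ and $0<\delta\le1$. Suppose each query $z_i\in\mathbb B(R+1)\subset\mathbb R^k$ returns a vector $m_i$ with $|m_i|\le M$. With $O\big((MR^2/\delta)^{k/2}\log(2MR/\delta)\big)$ queries one can ensure that every $z\in\mathbb B(R)$ admits a probability vector $\lambda$ with*

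$$
\sum_i\lambda_iz_i=z,\qquad \sum_i\lambda_i\big[\langle m_i,z_i-z\rangle+M|z_i-z|^2\big]\le\delta. \tag{2}
$$

**Proof.** By linear programming duality, it suffices that for each $z\in\mathbb B(R)$ and $\mu\in\mathbb R^k$ some query satisfies

$$
\langle m_i-\mu,z_i-z\rangle+M|z_i-z|^2\le\delta. \tag{3}
$$

First query a $\frac12$-net of $\mathbb B(R+1)$. If $|\mu|\ge8M$, take $z_i$ within $\frac12$ of $z+\mu/|\mu|$. The left side of (3) is then at most $\frac32M-4M+\frac94M<0$.

Next take a $\sqrt{M\delta}$-net of $\mathbb B(10MR)$, of size $O((MR^2/\delta)^{k/2})$. For each net point $w$, start with the body $\mathbb B(R+1)$ and repeat the following step. Query the centroid $z_i$ of the current body, put $\phi_i=m_i+2Mz_i-w$, and keep only the points $z'$ with $\langle\phi_i,z_i-z'\rangle\ge0$. Stop if $\phi_i=0$. Otherwise the step keeps at most a fraction $1-1/e$ of the volume, by Grünbaum's theorem [10].

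After $O(\log(2MR/\delta))$ steps, every $z\in\mathbb B(R)$ satisfies $\langle\phi_i,z_i-z\rangle\le\delta/2$ for some query of this run. If it did not, then since $|\phi_i|\le15MR$, the copy of $\mathbb B(R+1)$ shrunk about $z$ by the factor $\delta/(120MR^2)$ would survive every step. This contradicts the volume bound.

If $|\mu|<8M$, choose $w$ within $\sqrt{M\delta}$ of $\mu+2Mz$, and choose such a query. With $v=z_i-z$, the left side of (3) equals

$$
\langle\phi_i,v\rangle+\langle w-\mu-2Mz,v\rangle-M|v|^2\le\frac\delta2+\sqrt{M\delta}\,|v|-M|v|^2\le\frac{3\delta}4. \qquad\square
$$

We first use the lemma to find the cost of keeping separate cuts.

**Proposition 3.** *For every $\mathcal D$, $\kappa(\mathcal D)\le n/2+d$.*

**Proof.** By (A1) and (A2), $Q_t(x,\cdot)$ is $4T$-Lipschitz for $|x|\le1$. Take a $\delta$-net of $\{|s|\le t\}$ at each stage, and let each state use the cuts of a nearest net point.

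Proceed backward. For a net point $s$, let $\psi(x)$ be the right side of (1) with $Q_{t+1}$ replaced by its cuts. This function is convex and $(T+1)$-Lipschitz, and $K$ solves give its value and a subgradient $m_i$ at any $x_i$. Apply Lemma 2 in dimension $n$. For $|x|\le1$,

$$
\max_i\,[\psi(x_i)+\langle m_i,x-x_i\rangle]\ge\sum_i\lambda_i\psi(x_i)-\delta\ge\psi(x)-\delta .
$$

Each stage adds an error of at most $(4T+1)\delta$ and has $O((T/\delta)^d)$ net points. Take $\delta=\varepsilon/(5T^2)$. $\square$

## 4. Cut sharing under RHS and cost dependency

In Sections 4.1 and 4.2, $A$ and $B$ do not depend on $s$. The function $Q_t$ need be neither convex nor concave in $s$, even after a quadratic is added.

As in [7,14], we separate the two roles of the state. Let $W_t(x,s;s')$ be defined by (1), with the RHS driven by a copy of the process started at $s$ and the costs by a copy started at $s'$. Both copies use the same noise, so $Q_t(x,s)=W_t(x,s;s)$.

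The function $W_t$ has $n+2d$ arguments, and half of this number is again $n/2+d$. The gain comes from working only on the diagonal $s'=s$.

### 4.1. Two-sided cuts

Put $L_t=T-t+1$ and $M_t=L_t(L_t+1)/2$, so that $M_t=M_{t+1}+L_{t+1}+1$. Then

$$
W_t+\tfrac12M_t|s|^2\ \text{ is convex in }(x,s),\qquad W_t-\tfrac12M_t|s'|^2\ \text{ is concave in }s'. \tag{4}
$$

To see this, write $W_t$ as a min–max over the primal variables $\mathbf y$ and the dual variables $\boldsymbol\pi$ of the remaining scenario tree. Its Lagrangian is the sum of a bilinear term in $(\mathbf y,\boldsymbol\pi)$, a term in $(\mathbf y,s')$, and a term in $(\boldsymbol\pi,x,s)$. The last is a linear function of $x$ plus a function of $s$.

A composition of $j$ maps $f$ is nonexpansive and has a $j$-Lipschitz Jacobian. Hence the gradients in $s$ and $s'$ are Lipschitz with constant $\sum_{j=0}^{L_t-1}(1+j)=M_t$. Taking the minimum over $\mathbf y$ outermost gives the second assertion of (4). Taking the maximum over $\boldsymbol\pi$ outermost gives the first.

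A *two-sided cut* for stage $t$ at $z_0=(x_0,s_0)$ is a tuple $(\underline g,\bar g,G,\gamma,h)$, with $|G|\le1$ and $|\gamma|,|h|\le L_t$, such that for all $x,s,s'$,

$$
W_t(x,s;s_0)\ge\underline g+G(x-x_0)+\gamma(s-s_0)-\tfrac12M_t|s-s_0|^2, \tag{5}
$$

$$
W_t(x_0,s_0;s')\le\bar g+h(s'-s_0)+\tfrac12M_t|s'-s_0|^2. \tag{6}
$$

Its *gap* is $\bar g-\underline g$, and $\underline g\le Q_t(z_0)\le\bar g$. Given a pool of such cuts at points $z_i=(x_i,s_i)$, define

$$
\ell_i(x,s)=\underline g_i+G_i(x-x_i)+\gamma_i(s-s_i)-M_t|s-s_i|^2,\qquad m_i=(G_i,\gamma_i-h_i).
$$

A single $\ell_i$ need not lie below $Q_t$ at another state, but suitable averages do.

**Lemma 4.** *Let $\lambda$ be a probability vector, and let $G,\gamma,h$ be the $\lambda$-averages of $G_i,\gamma_i,h_i$.*

*(i) If $\sum\lambda_is_i=s_0$, then for every $x_0$, (5) holds with $\underline g=\sum\lambda_i\ell_i(z_0)$.*

*(ii) If $\sum\lambda_iz_i=z_0$, these data extend to a two-sided cut at $z_0$ with gap*

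$$
\sum_i\lambda_i\big[(\bar g_i-\underline g_i)+\langle m_i,z_i-z_0\rangle+2M_t|s_i-s_0|^2\big]. \tag{7}
$$

**Proof.** Let $v=\sum\lambda_i|s_i-s_0|^2$, so that $\sum\lambda_i|s-s_i|^2=|s-s_0|^2+v$ for every $s$. By (4),

$$
W_t(x,s;s_0)\ge\sum\lambda_iW_t(x,s;s_i)-\tfrac12M_tv .
$$

Inserting (5) for each $i$ proves (i).

In case (ii), (4) also gives $W_t(z_0;s')\le\sum\lambda_iW_t(z_i;s')+\frac12M_tv$. Inserting (6) for each $i$ yields (6) at $z_0$ with

$$
\bar g=\sum\lambda_i[\bar g_i+h_i(s_0-s_i)]+M_tv .
$$

Subtracting $\underline g$ gives (7). $\square$

For $s$ in the convex hull of the $s_i$, part (i) shows that

$$
\underline Q_t(x,s)=\max\Big\{\sum\lambda_i\ell_i(x,s):\ \lambda\ge0,\ \sum\lambda_i=1,\ \sum\lambda_is_i=s\Big\}
$$

is at most $Q_t(x,s)$. By duality, $\underline Q_t(x,s)$ is the least $\theta$ for which some $\mu\in\mathbb R^d$ satisfies

$$
\theta\ge\ell_i(x,s)+\mu(s-s_i)\quad\text{for all }i. \tag{8}
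$$

This is the sharing rule. Each scenario uses the whole pool, with closed form intercept corrections and $d$ extra free variables, and its subproblem remains a linear program. The extra variables play the same role as in the saddle cuts of [5].

### 4.2. The backward pass

Call a pool *$e$-complete* on a set if every point of the set has weights as in Lemma 4(ii) for which (7) is at most $e$. On that set, $Q_t-e\le\underline Q_t\le Q_t$.

**Lemma 5.** *If the stage $t+1$ pool is $e$-complete on $\mathbb B(R+2)$, then $K$ solves give a stage $t$ two-sided cut with gap at most $e$ at any $z_0\in\mathbb B(R)$. For $t=T$ no pool is needed, and $e=0$.*

**Proof.** Fix $\sigma$, let $W^\sigma$ be the corresponding minimum in the recursion for $W_t$, and put $s^+=f(s_0)$. Solve the subproblem at $z_0$ with future cost $\underline Q_{t+1}(\cdot,s^+)$. Let $v$ be its value and $(\hat y,\hat\pi,\hat\lambda)$ a primal–dual solution. For $t=T$, all future terms below are zero. By duality,

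$$
v=\min_{y\in Y_t}\Big\{c(s_0)y+\hat\pi\big(b(s_0)+Bx_0-Ay\big)+\sum\hat\lambda_i\ell_i(H_ty,s^+)\Big\}.
$$

Let $\hat\gamma=\sum\hat\lambda_i\gamma_i$. Bound the penalty below using $\hat\pi$, and bound $W_{t+1}$ below using Lemma 4(i). This gives

$$
W^\sigma(x,s;s_0)\ge v+\hat\pi B(x-x_0)+\hat\pi\big(b(s)-b(s_0)\big)+\hat\gamma\big(f(s)-s^+\big)-\tfrac12M_{t+1}|s-s_0|^2 .
$$

Linearizing $b$ and $f$ loses at most $\frac12(1+L_{t+1})|s-s_0|^2$. So (5) holds for $W^\sigma$ with

$$
\underline g=v,\qquad G=\hat\pi B,\qquad\gamma=\hat\pi Db(s_0)+\hat\gamma Df(s_0).
$$

The point $z^+=(H_t\hat y,s^+)$ lies in $\mathbb B(R+2)$. Completeness gives a two-sided cut there with gap at most $e$. Its lower value is at most $\underline Q_{t+1}(z^+)$, so its upper value is at most $\underline Q_{t+1}(z^+)+e$. Let $h^+$ be its upper slope. Using the decision $\hat y$, we obtain

$$
W^\sigma(z_0;s')\le v+e+\big(c(s')-c(s_0)\big)\hat y+h^+\big(f(s')-s^+\big)+\tfrac12M_{t+1}|s'-s_0|^2 .
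$$

Linearizing gives (6) for $W^\sigma$, with $\bar g=v+e$ and $h=\nabla(c\hat y)(s_0)+h^+Df(s_0)$. The slope bounds hold because $1+L_{t+1}=L_t$. Averaging over $\sigma$ completes the proof. $\square$

**Theorem 6.** *Assume (A1) and (A2), with $A$ and $B$ independent of $s$, and let $0<\varepsilon\le1$. One backward pass produces*

$$
O\big((T^5/\varepsilon)^{(n+d)/2}\log(2T/\varepsilon)\big)
$$

*cuts per stage, each from at most $K$ solves, such that $Q_t-\varepsilon\le\underline Q_t\le Q_t$ on $Z_t$ for all $t$.*

**Proof.** Let $\delta=\varepsilon/T$. We build, by backward induction, a stage $t$ pool that is $L_t\delta$-complete on $\mathbb B(3t)\supset Z_t$.

By Lemma 5, we can compute a cut with gap at most $L_{t+1}\delta$ at any point of $\mathbb B(3t+1)$. Choose the points by Lemma 2, with $k=n+d$, $R=3t$ and $M=3T^2$. This $M$ bounds both $|m_i|$ and $2M_t$. By (2), the gap (7) is at most $L_{t+1}\delta+\delta=L_t\delta$. $\square$

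### 4.3. Two consequences for dependent $B_t$

**Corollary 7.** *Assume (A1) and (A2), with $A$ independent of $s$.*

*(i) If $B_t$ depends on $s$ only for $t\le3$, the exponent is at most $(n+d)/2$.*

*(ii) In general, $\kappa(\{b,c,B\})\le n+d/2$.*

**Proof.** The arguments above allow the dimensions of $x$ and $s$ to vary by stage, and allow $x$ to be absent.

(i) At stage 3, regard all of $z=(x,s)$ as exogenous, with RHS $b(s)+B(s)\zeta(z)x$. Here $\zeta$ is a fixed smooth function of compact support that equals 1 on $Z_3$. Dividing the objective by a constant restores (A2), and the proof of Theorem 6 approximates $Q_T,\dots,Q_3$.

For each second-stage outcome, choose a convex polyhedral function within $\varepsilon$ of the resulting approximation of $Q_3(\cdot,s_2)$ on the unit ball. Stages 2 and 1 are each entered with a single exogenous state, so the step in Proposition 3 handles them with exponent $n/2$. The total error is $O(\varepsilon)$.

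(ii) For each $t$ and $\sigma$, let $\psi(x,x',s)$ be the subproblem value with future cost $(T+2)\|\cdot-x'\|_1$. For $(x,s)\in Z_t$, the function $Q_{t+1}(\cdot,f(s))$ is $(T+2)$-Lipschitz. Hence the minimum in (1) equals

$$
\min_{|x'|\le1}\{\psi(x,x',s)+Q_{t+1}(x',f(s))\}.
$$

After a cutoff as in (i), and rescaling by powers of $T$, $\psi$ is a one-stage recourse function with $2n+d$ exogenous variables that enter only the RHS and costs. Approximate every $\psi$ within $\varepsilon/T$ by Theorem 6. The recursion then needs no further solves. $\square$

The device in (i) cannot be repeated, because it makes $\ell_i$ concave in $x$. Section 6 shows that this is not a defect of the method.

## 5. Lower bounds from selectors

We hide a table of bits in the costs of one stage, and arrange for its recourse function to reveal the table.

Let $U\subset[0,1]^d$ be finite and $0<\tau\le1$. Let $\Delta$ be the least power of $\frac12$ with $\Delta^2\ge\tau$, and put $V=\{0,\Delta,\dots,1-\Delta\}^n$. Given $\xi\in\{0,1\}^{V\times U}$, the *table stage* is deterministic. It chooses a probability vector $y$ on pairs $(v,u)\in V\times U$ and pays

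$$
E_y\big[|v|^2+\tau\xi_{vu}\big]+2\|x-E_yv\|_1 .
$$

A *selector with gap $\tau$* consists of further costs, rows or later stages, independent of $\xi$, during which $s$ stays fixed. Their optimal total cost must be a function $S(\nu,s)$ of the $u$-marginal $\nu$ of $y$ such that

$$
S(\nu,s)\ge S(\mathbf 1_s,s)+\tau\,\nu(u\ne s)\qquad\text{for }s\in U, \tag{9}
$$

where $\mathbf 1_s$ is the point mass at $s$.

All our selectors have two further properties. First, for fixed $x$, $s$ and cuts, the table subproblem depends on $y$ only through $E_yv$, $E_yu$, $Hy$ and one more linear functional. It therefore has an optimal solution with at most $C_1=2n+d+2$ nonzero entries. Second, rescaling $x$, $s$ and the objective by constants independent of $\tau$ gives (A1) and (A2), and puts $V\times U$ inside $Z_t$. This changes $\varepsilon$ by a constant factor, which we suppress.

**Lemma 8.** *Given such a selector, let $Q$ be the recourse function of the table stage, $N=|V||U|$ and $\varepsilon<\tau/4$.*

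*(i) Any encoding that determines $Q$ within $\varepsilon$ for all $\xi$ needs $2^N$ distinct codewords.*

*(ii) An algorithm that approximates $Q$ within $\varepsilon$ with probability at least $2/3$ needs $N/(3C_1)$ solves in the worst case.*

*(iii) Suppose $U=\{\sum_{i=1}^Ju_i\beta^i:u_i\in I\}^d$, with $0<\beta<1$ and distinct digit strings giving distinct numbers. One can prepend $O(J+\log(2/\tau))$ stages, with $K\le\max(2^n,|I|^d)$, so that a deterministic algorithm needs $N/(2C_1)$ solves to find the optimal value within $\varepsilon$.*

**Proof.** For $x\in[0,1]^n$,

$$
E_y|v|^2+2\|x-E_yv\|_1\ge|x|^2+E_y|v-x|^2. \tag{10}
$$

Let $(x,s)\in V\times U$. By (9) and (10), the total cost exceeds $|x|^2+S(\mathbf 1_s,s)$ by at least

$$
E_y\big[|v-x|^2+\tau\,1[u\ne s]+\tau\xi_{vu}\big]\ge\tau\xi_{xs}.
$$

The point mass at $(x,s)$ attains this bound. Therefore

$$
Q(x,s)=|x|^2+S(\mathbf 1_s,s)+\tau\xi_{xs}, \tag{11}
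$$

which proves (i).

For $\xi=0$, answer each table subproblem with a solution having at most $C_1$ nonzero entries, and call those columns *touched*. Raising the costs of untouched columns preserves primal and dual optimality, so the same answers remain correct. Subproblems of other stages do not involve $\xi$.

If some column is touched with probability less than $1/3$, change its bit to 1. By (11), no output is correct for both instances, and the algorithm fails on one of them with probability greater than $1/3$. This proves (ii).

For (iii), use $J$ stages with $s_t=\beta(s_{t-1}+\eta_t)$ and $\eta_t$ uniform on $I^d$. Follow them by $\log_2(1/\Delta)$ stages that keep $s$ fixed, choose $x_t\in[0,1]^n$, and pay $2\|x_t-(x_{t-1}+\eta'_t)/2\|_1$, with $\eta_t'$ uniform on $\{0,1\}^n$. Each following recourse function is 2-Lipschitz in $\|\cdot\|_1$, so it is optimal to pay no penalty.

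The table stage is then entered uniformly on $V\times U$. If fewer than half the columns are touched, setting all the other bits to 1 raises the optimal value by more than $\tau/2$ without changing the run. $\square$

Three selectors are immediate, with $U$ a dyadic grid.

* *RHS.* Take $S=E_\nu|u|^2+2\|s-E_\nu u\|_1$, with spacing $\sqrt\tau$. Then (9) follows as in (10).
* *Costs.* Take $S=E_\nu[\,|u|^2-2\langle u,s\rangle]$, with spacing $\sqrt\tau$.
* *Structural matrix.* For every $u\in U$ and coordinate $j$, add a row with residual $(s^{(j)}-u^{(j)})\nu_u$. Then $S=E_\nu\|s-u\|_1$, and spacing $\tau$ suffices.

These give $N$ of order $\tau^{-(n+d)/2}$, $\tau^{-(n+d)/2}$ and $\tau^{-(n/2+d)}$, respectively. Together with Theorem 6 and Proposition 3, they prove Theorem 1 except for dependent $B$.

## 6. Interstage dependency of $B_t$

The last selector multiplies each of $|U|$ variables by $s$. A transition matrix can multiply only the $n$ linking variables by $s$, and $n$ stays fixed as $|U|$ grows.

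Our basic test is as follows. For scalar $s$, let a stage pass on $x'=E_\nu a(u)$ and $x''=E_\nu[u\,a(u)]$, for some vector function $a$. The next stage can charge $P\|sx'-x''\|_1$ through an affine $B(s)$. If $\Gamma(u,s)=\langle a(u),\bar a(s)\rangle$ with $\|\bar a(s)\|_\infty\le P$, then

$$
P\|sx'-x''\|_1\ge E_\nu\big[(s-u)\Gamma(u,s)\big]. \tag{12}
$$

The charge is zero when $\nu=\mathbf 1_s$.

We say that a kernel has *bounded rank $r$* if it is an inner product of a function of $u$ and a function of $s$ in $\mathbb R^r$, with entries bounded independently of the number $J$ of digits used below. The bounds may depend on the digit base.

### 6.1. Illustration: the SLP-4 case

By (12), it suffices to find a kernel of bounded rank that has the sign of $s-u$ and is not too small. We reuse the same coordinates at every scale. This was suggested by the vertical curves of Antonelli and Young [2].

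**Theorem 9.** *There is an absolute constant $C$ with the following property. Among four-stage instances satisfying (A1) and (A2) in which only $B_4$ depends on $s$, and does so affinely, approximating $Q_3$ within $\varepsilon$ requires*

$$
\Omega\Big(\varepsilon^{-\left(n/2+d\,[1-C(d/n)^{1/3}]\right)}\Big)
$$

*solves in the worst case.*

**Proof.** Let $q=2^m$. We begin with a known low-rank approximation of the comparison matrix [1,17]. For $m$-bit integers $a,a'$,

$$
\operatorname{sgn}(a'-a)=\sum_{i=1}^m1[a_{<i}=a'_{<i}]\,(a_i'-a_i).
$$

This is an inner product of vectors of squared norm at most $2m$. The Johnson–Lindenstrauss lemma [13] maps any $N$ vectors to dimension $O(\eta^{-2}\log N)$, changing each inner product by at most $\eta$ times the product of the norms. Apply it with $\eta=1/(8m)$, and subtract from each column of the resulting matrix its diagonal entry. We obtain a kernel $\Gamma_0$ of rank at most $C_0m^3$, with $C_0$ absolute, such that

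$$
\Gamma_0(a,a)=0,\qquad|\Gamma_0(a,a')-\operatorname{sgn}(a'-a)|\le\tfrac12 .
$$

For numbers $u=\sum_{i\le J}u_iq^{-i}$ and $s=\sum_{i\le J}s_iq^{-i}$ in base $q$, and $\rho=1/20$, put

$$
\Gamma(u,s)=\sum_{i,j}\rho^{i+j}\Gamma_0(u_i,s_j)-\sum_{i<j}\rho^{i+j}\Gamma_0(s_i,s_j)-\sum_{i>j}\rho^{i+j}\Gamma_0(u_i,u_j).
$$

This kernel has bounded rank at most $C_0m^3+2$.

Suppose $u$ and $s$ first differ in digit $l$. All terms with $\min(i,j)<l$ cancel or vanish. The $(l,l)$ term has the sign of $s-u$ and magnitude at least $\rho^{2l}/2$. The remaining terms have total magnitude at most

$$
3\rho^{2l}\big[(1-\rho)^{-2}-1\big]<\rho^{2l}/3 .
$$

Hence $(s-u)\Gamma(u,s)\ge\tau:=(400q)^{-J}/6$ for $u\ne s$.

Make stage 3 the table stage, and apply (12) to each of the $d$ coordinates at stage 4. This is a selector with gap $\tau$, provided $2d(C_0m^3+2)\le n$. Its size $|U|=q^{Jd}$ is of order $\tau^{-d\vartheta}$, where

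$$
\vartheta=\frac m{m+\log_2400}\ge1-\frac9m .
$$

The largest admissible $m$ is of order $(n/d)^{1/3}$, and Lemma 8 gives the result. If no $m\ge1$ is admissible, then $n/d$ is bounded by an absolute constant. In that case enlarge $C$ and take $U$ to be a single point. $\square$

### 6.2. The SLP-$T$ case

To reach the full exponent with $n$ fixed, we spread the test over many stages. Each stage chooses its own distribution on $U$, and consecutive stages can compare only a few moments. The next lemma shows when this is enough.

**Lemma 10.** *Let $\Phi_0=0,\Phi_1,\dots,\Phi_N$ be kernels on $U\times U$ of bounded rank $r$, with $\Phi_N(u,s)\ge\tau\,1[u\ne s]$. Suppose that for each $i\geq1$ there are a coordinate $j_i$ and a kernel $\Gamma_i$ of bounded rank 2 with*

$$
\Phi_i(u,s)-\Phi_{i-1}(u,s)\le\big(s^{(j_i)}-u^{(j_i)}\big)\Gamma_i(u,s). \tag{13}
$$

*Let all bounds be uniform in $i$. If $n\ge r+4$, there is a selector with gap $\tau$ and $N+1$ deterministic stages in which only $B$ depends on $s$, affinely.*

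**Proof.** Write $\Phi_i=\langle X_i(u),\bar X_i(s)\rangle$ and $\Gamma_i=\langle a_i(u),\bar a_i(s)\rangle$, with entries bounded by $P$. The table stage, with marginal $\nu_{N+1}=\nu$, passes on $E_\nu X_N$.

Label the following stages $N,N-1,\dots,0$. Stage $i\ge1$ chooses a distribution $\nu_i$ on $U$ and pays

$$
P\|E_{\nu_{i+1}}X_i-E_{\nu_i}X_i\|_1 .
$$

It passes on the $r+4$ numbers $E_{\nu_i}\big(X_{i-1},\,a_i,\,u^{(j_i)}a_i\big)$. Stage $i-1$ also pays the charge (12) on the last four of them.

If every $\nu_i$ equals $\mathbf 1_s$, nothing is paid, so $S(\mathbf 1_s,s)=0$. In general, the first payment is at least $E_{\nu_{i+1}}\Phi_i-E_{\nu_i}\Phi_i$. By (12) and (13), the second is at least $E_{\nu_i}(\Phi_i-\Phi_{i-1})$. Therefore

$$
S(\nu,s)\ge\min_{\nu_1,\dots,\nu_N}\sum_{i=1}^N\big(E_{\nu_{i+1}}\Phi_i-E_{\nu_i}\Phi_{i-1}\big)=E_\nu\Phi_N\ge\tau\,\nu(u\ne s). \qquad\square
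$$

We now construct the kernels for scalar $s$. The last will be a squared distance along a planar "snowflake" embedding of the kind used by Assouad [3]. We build that embedding one digit at a time, for a small class of points at each step.

**Lemma 11.** *Fix an integer $q\ge2$. Let $\beta=1/(2q^2)$, and let $U_1$ consist of the numbers $\sum_{i\le J}u_i\beta^i$ with digits $u_i\in\{0,\dots,q^2-1\}$. There are $O_q(J)$ kernels on $U_1$, of uniformly bounded rank 4, that start at zero and satisfy (13) with kernels $\Gamma_i$ of uniformly bounded rank 2. The last is $4^{-J}|F(u)-F(s)|^2$ for a map $F:U_1\to[0,1]^2$, and it is at least $(16q^2)^{-J}/4$ for $u\ne s$.*

**Proof.** Let $\rho=1/(2q)$, so that $\rho^2=\beta/2$. Choose a bijection $\chi$ from the digits to $\{0,\dots,q-1\}^2$, and put

$$
F_j(u)=\sum_{i\le j}\rho^i\chi(u_i),\qquad F=F_J .
$$

Suppose $u$ and $s$ first differ in digit $l$. Summing geometric tails shows that $s-u$ has the sign of $s_l-u_l$, and that

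$$
\tfrac12\beta^l\le|s-u|\le q^2\beta^l,\qquad|F_j(u)-F_{j'}(s)|\ge\tfrac12\rho^l\quad\text{for }j,j'\ge l. \tag{14}
$$

Fix $m$ with $2^m\ge768q^4$. The *window* $w_j(u)$ is the integer, in base $q^2$, formed by the digits of $u$ in positions $\max(1,j-m+1),\dots,j$.

Give each point a *depth* $\ell(u)$, initially 0. For $j=1,\dots,J$ in turn, and then for each possible window $v$, perform step $(j,v)$: raise from $j-1$ to $j$ the depth of every $u$ with $w_j(u)=v$. There are at most $Jq^{2m}$ steps. At each moment define

$$
\Phi(u,s)=2^{-\ell(u)-\ell(s)}\,\big|F_{\ell(u)}(u)-F_{\ell(s)}(s)\big|^2 .
$$

Expanding the square shows that $\Phi$ has bounded rank 4. It starts at zero, and by (14) it ends with the stated lower bound.

For step $(j,v)$, let $\alpha=24q^2\,8^{-j}$ and

$$
\Gamma(u,s)=\alpha\Big(1[w_j(u)=v]\operatorname{sgn}(w_j(s)-v)+\operatorname{sgn}(v-w_j(u))\,1[w_j(s)=v]\Big).
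$$

This kernel has bounded rank 2. It equals $\alpha\operatorname{sgn}(w_j(s)-w_j(u))$ if either window is $v$, and is zero otherwise. We must prove

$$
\Phi^{\rm new}(u,s)-\Phi^{\rm old}(u,s)\le(s-u)\Gamma(u,s). \tag{15}
$$

Both sides vanish if neither window is $v$, or if $u$ and $s$ agree through digit $j$. So suppose that one window is $v$ and that the first difference is at $l\le j$.

The old weight $\omega=2^{-\ell(u)-\ell(s)}$ lies in $[4^{-j},4^{1-j}]$, and the new weight is at most $\omega/2$. Let $D$ and $D'$ be the old and new distances between the embedded points. Then $|D'-D|\le\sqrt2\,q\rho^j$, so $D'^2\le\frac32D^2+6q^2\rho^{2j}$. Consequently

$$
\Phi^{\rm new}-\Phi^{\rm old}\le\omega\big(3q^2\rho^{2j}-\tfrac14D^2\big). \tag{16}
$$

*Case 1: $l>j-m$.* The windows first differ in position $l$, so $\Gamma$ has the sign of $s-u$. By (14), the right side of (15) is at least

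$$
\tfrac12\alpha\beta^j=4^{1-j}\cdot3q^2\rho^{2j}.
$$

Now (16) gives (15).

*Case 2: $l\le j-m$.* The test may have the wrong sign, but the drop in weight compensates. Both old depths are at least $l$, so $D^2/4\ge\rho^{2l}/16$. Also

$$
3q^2\rho^{2j}\le3q^2\,2^{-m}\rho^{2l}\le\rho^{2l}/32 .
$$

By (16), the left side of (15) is at most $-4^{-j}\rho^{2l}/32$. The right side is at least

$$
-\alpha q^2\beta^l=-24q^4\,2^{l-j}\,4^{-j}\rho^{2l}\ge-4^{-j}\rho^{2l}/32. \qquad\square
$$

**Proof of Theorem 1 for dependent $B$.** Let $U=U_1^d$. Run the steps of Lemma 11 for one coordinate after another, and let $\Phi_i$ be the sum of the $d$ current kernels.

The finished coordinates together contribute a multiple of a squared distance in $\mathbb R^{2(d-1)}$, which has bounded rank $2d$. The active coordinate contributes bounded rank 4, and the others contribute zero. Thus Lemma 10 applies with $r=2d+4$, that is, for $n\ge2d+8$.

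The gap is $\tau=(16q^2)^{-J}/4$, and $|U|=q^{2Jd}$. Hence $|V||U|$ is of order

$$
\tau^{-\left(n/2+d\log q/\log(4q)\right)} .
$$

For fixed $q$, the instances of Lemma 8 have bounded $K$ and $T=O_q(\log(1/\tau))$. The factor $(KT)^C$ is therefore polylogarithmic, and

$$
\kappa(\mathcal D)\ge\frac n2+d\,\frac{\log q}{\log 4q}.
$$

Let $q\to\infty$. Proposition 3 gives the matching upper bound, and the last assertion of Theorem 1 follows from the three parts of Lemma 8. $\square$

For smaller $n\ge8$, apply this selector to as many coordinates as it can handle and the RHS selector to the rest. With Proposition 3 and Corollary 7(ii), this gives

$$
\tfrac12\min\{d,\lfloor n/2\rfloor-4\}\ \le\ \kappa(\{b,c,B\})-\frac{n+d}2\ \le\ \tfrac12\min\{d,n\}. \tag{17}
$$

In particular, some lower bound on $n$ is necessary in Theorem 1(ii).

### 6.3. Dependent costs under risk aversion

Risk aversion lets a cost coefficient do the work of a transition coefficient. Consider the mean–deviation functional $EZ+\lambda E|Z-EZ|$, which is a coherent risk measure in the sense of [4] for $0\le\lambda\le\frac12$.

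**Corollary 12.** *Fix $0<\lambda\le\frac12$, and replace the expectation in (1) by this functional. Assume (A1), (A2) and $n\ge2d+8$. Then the class in which only the costs depend on $s$ has exponent $n/2+d$.*

**Proof.** The functional is convex, monotone and commutes with adding constants, so the proof of Proposition 3 applies.

For the lower bound, remove each charge $P\|s^{(j)}x'-x''\|_1$ from the selector of Lemma 10. For each of its two components $\iota$, insert a stage just before the stage that paid it. The inserted stage has two equally likely outcomes $\pm$. It chooses $y$ in a fixed box containing all vectors passed along the selector, passes $y$ on, and pays

$$
P'\|x-y\|_1\pm\frac P\lambda\big(s^{(j)}y'_\iota-y''_\iota\big).
$$

Take $P'=P+2P/\lambda$ for the earlier inserted stage and $P'=P+P/\lambda$ for the later one. In each case, $P'$ is at least $P/\lambda$ plus the $\|\cdot\|_1$-Lipschitz constant of the following recourse function. So for $s\in[0,1]^d$, the choice $y=x$ is optimal in both outcomes.

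The risk functional then adds exactly $P|s^{(j)}x'_\iota-x''_\iota|$. Thus $S$ is unchanged, only the costs depend on $s$, and Lemma 8(ii) gives the result. $\square$

## 7. Summary

For smooth nonexpansive dependency models with bounded dual prices, the worst-case value of cut sharing is governed by which data are dependent. Nonlinear dependency of the RHS and costs together is handled by the linear constraints (8) with the optimal exponent $(n+d)/2$. Dependent structural matrices force the exponent $n/2+d$ of keeping separate cuts. When $n\ge2d+8$, so do dependent transition matrices, and so do dependent costs under mean–deviation risk aversion.

The results count subproblem solves and storage, not arithmetic operations. The hard instances have stage problems whose size grows with $1/\varepsilon$, and those of Section 6.2 hold the exogenous state fixed for $O(\log(1/\varepsilon))$ stages. We prove no lower bound for Monte Carlo estimation of the optimal value alone. The exact exponent for dependent $B_t$ with $n<2d+8$ remains open.
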